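# Bootstrap Selection among All Monotone Smoothers: A Sharp Consistency Threshold, and Exact Sup-Norm Minimaxity under Unknown Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bootstrap estimate of error can safely be minimised when it is accurate for all competitors at once. We show that resampling from $n$ i.i.d. errors approximates the laws of all monotone statistics of $m$ errors simultaneously, for every error distribution, if $m\log n/n\to0$. For continuous distributions this condition is necessary, and we find the exact limit at the threshold.

We then let the residual bootstrap choose the whole smoother in equispaced regression over a known Hölder ball of order $\beta\le1$. The errors may have any nondegenerate distribution with mean zero and finite variance. Apart from a term $n^{-1/2}\log\log n$, the resulting sup-norm error is asymptotically at most the minimax error of monotone estimators that know this distribution, constant included. For every log-concave distribution, the estimate is asymptotically minimax in probability among all estimators.

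KEYWORDS : Residual bootstrap, fixed design, monotone smoother, uniform consistency, exact minimax constant.

## 1. INTRODUCTION

Consider responses

$$Y_i=\theta(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

whose errors are independent with a common unknown distribution $F$. Kim (1993) resampled centered residuals to estimate $E\int|\hat\theta-\theta|^p$, $p=1,2$, for the Nadaraya–Watson estimate, and took the minimising bandwidth. See also Härdle and Bowman (1988) and Faraway (1990). His justification is a central limit theorem for each fixed bandwidth constant, in which $F$ enters only through its variance.

The best smoother depends on much more than the variance, so one would like the bootstrap to choose its form as well as its bandwidth. Call $T:\mathbb R^m\to\mathbb R$ a *monotone smoother* if it is nondecreasing in each argument and $T(y+t\mathbf 1)=T(y)+t$. Then

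$$T(y)+\min_i v_i\le T(y+v)\le T(y)+\max_i v_i. \tag{1.2}$$

Examples are kernel averages with nonnegative weights, local quantiles and midranges, and M-estimates with convex loss. No central limit theorem covers this class.

In Section 2 we show that the bootstrap is nevertheless consistent over the whole class when the bandwidth $h=m/n$ satisfies $h\log n\to0$, and that this condition is sharp. In Section 3 we minimise over the class. This extends the exact sup-norm theorem of Korostelev (1993) for Hölder order $\beta\le1$ from normal errors to every unknown log-concave distribution. For other distributions the benchmark is the best monotone estimator.

Classical results on resampling $m=o(n)$ observations concern a given sequence of statistics (Bickel, Götze and van Zwet, 1997). The closest work on uniformity comes from auction theory. Guo, Huang and Zhang (2019) and Guo, Huang, Tang and Zhang (2021) combine stochastic dominance with divergence bounds. Their idea gives Theorem 1(a) up to logarithmic factors, and we use it in Lemma 1. What we add here is an exact formula, the sharp threshold and its optimality.

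For regular unknown densities, adaptive local estimates are given by Linton and Xiao (2007) and Young, Shah and Samworth (2026). Feng, Kao, Xu and Samworth (2024) find the best monotone score in linear regression. Irregular errors are treated by Lai and Lee (2008), who choose an $L_p$ loss by bootstrap, by Jirak, Meister and Reiß (2014), and by Baraud, Birgé and Sart (2017). For a single location parameter, see Compton and Valiant (2025) and Wang and Gao (2026). These works on irregular errors concern rates rather than exact minimax constants.

## 2. UNIFORM CONSISTENCY OF BOOTSTRAP METHOD

All sets and maps are Borel. A set $A$ is *increasing* if $y\in A$ and $y\le y'$ coordinatewise imply $y'\in A$. Making independent coordinates stochastically larger cannot decrease the probability of such a set.

Let $F_n$ be the empirical distribution of $\epsilon_1,\dots,\epsilon_n$, and put

$$D_{n,m}=\sup\{|F_n^m(A)-F^m(A)|:\ A\subset\mathbb R^m\text{ increasing}\}, \tag{2.1}$$

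where the powers denote product measures. No assumption on $F$ is made in this section.

### 2.1 An exact formula

**Proposition 1.** Let $F$ be uniform on $(0,1)$, let $\hat F$ be the least concave majorant of $F_n$ on $[0,1]$, and let $\hat f$ be its left derivative. Then

$$\sup_{A\text{ increasing}}\{F^m(A)-F_n^m(A)\}=\int_{(0,1)^m}\Big(1-\prod_{i=1}^m\hat f(u_i)\Big)_+du. \tag{2.2}$$

**Proof.** Since $\hat F\ge F_n$, we have $\hat F^m(A)\le F_n^m(A)$. So the left side is at most the total variation distance between $F^m$ and $\hat F^m$, which is the right side.

That distance is attained at $A=\{\prod\hat f(u_i)<1\}$, an increasing set. The function $\hat f$ is constant on the intervals between vertices of $\hat F$, and $F_n$ and $\hat F$ give these intervals equal masses. Hence $F_n^m(A)=\hat F^m(A)$. ∎

### 2.2 Asymptotic behaviour

Let $\Phi$ be the standard normal distribution function.

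**Theorem 1.**

(a) For every $F$, $D_{n,m}=O_P(\sqrt{m\log n/n})$, uniformly in $F$ and $m$.

(b) If $F$ is continuous and $m\log n/n\to c\in[0,\infty]$, then
$$D_{n,m}\to2\Phi(\sqrt c/2)-1\quad\text{in probability}.$$

(c) Let $m\log n/n\to\infty$, and let $\hat P(A)$ be any estimates computed from the $n$ errors. For large $n$ there is a continuous $F$ under which, with probability at least $1/2$, $|\hat P(A)-F^m(A)|>1/3$ for some increasing $A$.

**Proof.** Writing $\epsilon_i=F^{-1}(U_i)$ shows that $D_{n,m}$ is at most its value for uniform errors, with equality for continuous $F$. In the uniform case, reflection shows that the two one-sided suprema have the same law. For (a) and (b) it therefore suffices to study (2.2).

Groeneboom and Pyke (1983) proved that $\{n\int(\hat f-1)^2-\log n\}/\sqrt{3\log n}$ is asymptotically standard normal. By Pinsker's inequality, (2.2) is at most $\{m\int(\hat f-1)^2\}^{1/2}$. This proves (a), and (b) for $c=0$.

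Let $0<c<\infty$ and $\eta>0$. The process $F_n(t)/t$ is a reverse martingale, so $\sup\hat f=\sup_tF_n(t)/t=O_P(1)$ and
$$P\Big(\sup_{t\ge a/n}|F_n(t)/t-1|\ge\eta\Big)\le\frac1{a\eta^2}.$$
If $\{\hat f>1+\eta\}$ is nonempty, it is an interval $(0,t]$ with $F_n(t)>(1+\eta)t$. Its length is therefore $O_P(1/n)$. The same argument at the right end applies to $\{\hat f<1-\eta\}$. Thus, in probability,
$$m\int(\hat f-1)^2\to c,\qquad m\int(\hat f-1)^21\{|\hat f-1|>\eta\}\to0 .$$
Condition on $\hat f$, and put $\xi_i=\hat f(V_i)-1$ for independent uniform $V_i$. The display is Lindeberg's condition. Hence $\sum\xi_i$ is asymptotically $N(0,c)$, while $\sum\xi_i^2\to c$ and $\max|\xi_i|\to0$. So $\sum\log\hat f(V_i)$ is asymptotically $N(-c/2,c)$, and (2.2) tends to $2\Phi(\sqrt c/2)-1$. The case $c=\infty$ follows because $D_{n,m}$ is nondecreasing in $m$.

For (c), let $J=\lfloor\frac12\log_2n\rfloor$. Let $H_j$ be $1$ on the left half of $(2^{-j},2^{1-j}]$, $-1$ on its right half, and $0$ elsewhere. Consider the densities on $(0,1)$
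$$f_\omega=1+\frac1{10\sqrt n}\sum_{j=1}^J\omega_j2^{j/2}H_j,\qquad\omega\in\{-1,1\}^J .$$
The Varshamov–Gilbert bound gives at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. Each $n$-fold product has Kullback divergence at most $J/100$ from the uniform law. By Fano's inequality, for large $n$ every rule misidentifies some such $\omega$ with probability at least $1/2$.

Take two of these vectors, ordered so that $E=\{j:\omega_j>\omega_j'\}$ has at least $J/16$ elements. The monotone function
$$\psi(u)=\sum_{j\in E}2^{j/2}1\{u\le3\cdot2^{-j-1}\}$$
has second moment $O(|E|)$ under both densities, and its two means differ by $|E|/(10\sqrt n)$. By Chebyshev's inequality, thresholding $\sum_{i\le m}\psi(u_i)$ gives an increasing set whose two probabilities differ by $1-O(n/(mJ))$, which tends to $1$. Estimates accurate to $1/3$ on all these sets would identify $\omega$. ∎

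### 2.3 Residual bootstrap

Let $\tilde\theta$ be any initial estimate, and let $Y_i^*$ be $\tilde\theta(x_i)$ plus a resampled centered residual. For a monotone smoother $T$ acting on a set $W$ of at most $m$ indices, put
$$Z=T(Y_W)-\theta(x_j),\qquad Z^*=T(Y^*_W)-\tilde\theta(x_j).$$

**Corollary 1.** Let $\eta=4\max_i|\tilde\theta(x_i)-\theta(x_i)|+|\bar\epsilon|$. Simultaneously for all $T,W,j,t$,
$$P(Z\le t-\eta)-D_{n,m}\le P^*(Z^*\le t)\le P(Z\le t+\eta)+D_{n,m},$$
where $P$ refers to a new sample from (1.1).

**Proof.** Each centered residual is within $2\max|\tilde\theta-\theta|+|\bar\epsilon|$ of its error. By (1.2), $Z^*$ is within $\eta$ of the statistic obtained from $\theta$ and resampled true errors. Now apply (2.1). ∎

For the truncated loss $\min(|z|/a_n,B)^p$, $p=1,2$, the bootstrap and true risks therefore differ by at most $2B^pD_{n,m}+pB^{p-1}\eta/a_n$. Suppose that $m\log n/n\to0$ and $\eta=o_P(a_n)$. Then minimising the bootstrap risk over any family of these smoothers gives excess risk $o_P(1)$ on a new sample.

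For continuous $F$, uniform consistency in Kolmogorov distance needs the condition on $m$, even when $\theta=0$ and the true errors are resampled. Indeed, the extremal set of Proposition 1, pulled back by $F$, is open. It thus equals $\{T_A>0\}$ for the monotone smoother

$$T_A(y)=\sup\{t:y-t\mathbf 1\in A\}. \tag{2.3}$$

### 2.4 Small probabilities

Supremum loss depends on rare events, and a resample never exceeds the sample maximum. We therefore add a little mass at infinity. Given an integer $M\ge4$, write
$$\tilde G=(1-2\nu)G+\nu\,\Delta_{-\infty}+\nu\,\Delta_{\infty},\qquad\nu=1/M,$$
where $\Delta$ denotes a point mass. This is a distribution on $\bar{\mathbb R}=[-\infty,\infty]$.

**Lemma 1.** Let $n$ be large and $M\log^4n\le r\le n$. Whatever $F$ is, the following holds with probability at least $1-1/n$. For all $m\le3M$, all $\alpha\ge n^{-2}$ and all increasing or decreasing $A\subset\bar{\mathbb R}^m$, if one of $\tilde F^m(A)$ and $\tilde F_r^m(A)$ is at most $\alpha$, then the other is at most $15\alpha$.

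**Proof.** Reduce to uniform errors, apply Bernstein's inequality at the points $j/r$, and interpolate by monotonicity. With the stated probability this gives
$$|F_r-F|\le a\sqrt{\min(G,1-G)}+a^2,\qquad a^2=C\log n/r,$$
for $G=F$. Solving a quadratic inequality gives the same for $G=F_r$, with a larger absolute constant $C$.

Let $G$ be either distribution and $G'$ the other. Since $a^2\le\nu$, we have $|\tilde G'-\tilde G|\le\varphi(\tilde G)$ on $\mathbb R$, where
$$\varphi(u)=2a\min(\sqrt w,\,w/\sqrt\nu),\qquad w=\min(u,1-u).$$
Here $|\varphi'|\le2a\sqrt M=O(\log^{-3/2}n)$, $\int\varphi'=0$ and $\int\varphi'^2=O(a^2\log n)$.

If $V$ has density $1-\varphi'$, then $\tilde G^{-1}(V)$ is stochastically larger than $\tilde G'$. For increasing $A$, Hölder's inequality with $p=\log n$ gives
$$(\tilde G')^m(A)\le\tilde G^m(A)^{1-1/p}\Big(\int(1-\varphi')^p\Big)^{m/p}\le\tilde G^m(A)^{1-1/p}\exp\Big(mp\int\varphi'^2\Big).$$
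We used $(1-x)^p\le1-px+p^2x^2$ for $|px|\le1$. The exponential is $1+O(1/\log n)$, and $\alpha^{-1/p}\le e^2$. Decreasing sets follow by reflection. ∎

## 3. BOOTSTRAP SELECTION OF THE SMOOTHER

**[Assumptions]**

A.1 The function $\theta$ belongs to $\Sigma=\{\theta:|\theta(x)-\theta(y)|\le L|x-y|^\beta\text{ on }[0,1]\}$, with known $L>0$ and $0<\beta\le1$.

A.2 The distribution $F$ is fixed, with mean $0$ and variance $0<\sigma^2<\infty$.

From now on, $c$ and $C$ are positive constants that depend on neither $n$ nor $\theta$, and $n$ is large.

### 3.1 The benchmark

For $\delta>0$ put $g_i=(\delta-L|i/n|^\beta)_+$, $i\in\mathbb Z$. Let $g$ be the vector of the positive $g_i$, and let $\epsilon$ be a vector of independent errors of the same length. Define

$$\pi(\delta)=\inf_{A\text{ increasing}}\{P(\epsilon-g\in A)+P(\epsilon+g\notin A)\},\qquad
\delta_n=\inf\{\delta:\pi(\delta)\le\delta^{1/\beta}\log n\}. \tag{3.1}$$

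Since $\pi$ is nonincreasing, the last inequality holds for $\delta>\delta_n$ and fails for $\delta<\delta_n$.

We compute $\pi$ through least favourable pairs, in the sense of Huber and Strassen (1973). Let $P_i$ and $Q_i$ be the laws of $\epsilon_1-g_i$ and $\epsilon_1+g_i$, and let $\mu_i=(P_i+Q_i)/2$. Let $u_i$ be the nondecreasing function closest to $dQ_i/d\mu_i-1$ in $L_2(\mu_i)$. We can take $|u_i|\le1$. Put
$$d\bar P_i=(1-u_i)d\mu_i,\qquad d\bar Q_i=(1+u_i)d\mu_i,\qquad v_i=\int u_i^2d\mu_i .$$

For Lipschitz $\chi$, the function $u_i+t\chi(u_i)$ is nondecreasing when $|t|$ is small. Differentiating the squared distance at $t=0$ shows that $u_i$ has the same law under $\bar Q_i$ as under $Q_i$, and hence the same law under $\bar P_i$ as under $P_i$. Perturbing $u_i$ by a bounded nondecreasing function shows that $\bar Q_i$ is stochastically larger than $Q_i$, and $\bar P_i$ smaller than $P_i$. Therefore

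$$\pi(\delta)=\int\min\Big\{\prod(1+u_i),\prod(1-u_i)\Big\}\prod d\mu_i. \tag{3.2}$$

The stochastic orderings give "$\ge$", and the increasing set $\{\prod(1+u_i)>\prod(1-u_i)\}$ gives equality.

The set $\{u_i>0\}$ is a half-line and $F$ is nondegenerate. So there is $c_0>0$ such that, for all small $\delta$,

$$v_i\le\int|u_i|d\mu_i=(Q_i-P_i)(u_i>0)\le\sup_xF[x-g_i,x+g_i]\le1-c_0. \tag{3.3}$$

Fix $\gamma\in(0,1)$. In Lemmas 2–4 and the proof of Theorem 2 we use

$$\delta=(1+\gamma)\delta_n,\qquad m=n(\delta/L)^{1/\beta},\qquad e^{-\ell}=\delta^{1/\beta}\log n. \tag{3.4}$$

Thus $g_i>0$ exactly when $|i|<m$.

**Lemma 2.** We have $\pi(\delta)\le e^{-\ell}$ and
$$\ell\ge\tfrac14\log n,\qquad\sum v_i\ge c\log n,\qquad c\log n\le m\le n^{3/4}.$$
If $F$ has a bounded density, or if $\beta\le1/2$, then $\delta_n\ge c\sqrt{\log n/n}$.

**Proof.** For $t\le Ln^{-\beta}$ only one coordinate is involved, and (3.2)–(3.3) give $\pi(t)\ge c_0$. Hence $\delta_n\ge Ln^{-\beta}>0$, so that $\pi(\delta)\le e^{-\ell}$.

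Let $\psi$ be truncation to $[-2\sigma-1,2\sigma+1]$. For $0\le s\le1$ we have $E\psi(\epsilon_1+s)-E\psi(\epsilon_1-s)\ge s$. Sum $\psi$ over the coordinates with $L|i/n|^\beta\le t/2$. Hoeffding's inequality gives $\pi(t)\le2\exp(-cnt^{2+1/\beta})$ for $t\le1$. Thus $\delta_n\le C(\log n/n)^{\beta/(2\beta+1)}$, which yields the bound on $\ell$ and the upper bound on $m$.

Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ and (3.3) give
$$e^{-\ell}\ge\tfrac12\prod(1-v_i)^2\ge\tfrac12\exp\Big(-\frac2{c_0}\sum v_i\Big).$$
So $2m+1\ge\sum v_i\ge c\log n$, and $\delta_n\ge c(\log n/n)^\beta$. For a bounded density, (3.3) also gives $\sum v_i\le Cm\delta$, whence $\delta_n\ge c(\log n/n)^{\beta/(\beta+1)}$. ∎

Call an estimator *monotone* if its value at each $x$ is nondecreasing in each of $Y_1,\dots,Y_n$. It may be nonlocal and may depend on $F$.

**Proposition 2.** Under A.1 and A.2, for every $\gamma\in(0,1)$,
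$$\inf_{\check\theta}\ \sup_{\theta\in\Sigma}P\{\|\check\theta-\theta\|_\infty\ge(1-\gamma)\delta_n\}\to1,$$
where the infimum is over monotone estimators. If $F$ has a log-concave density, the same holds over all estimators.

**Proof.** Put $t=(1-\gamma)\delta_n$. As in Korostelev (1993), take
$$\theta_\omega(x)=\sum_{j=1}^N\omega_j(t-L|x-z_j|^\beta)_+$$
with independent uniform signs $\omega_j$. The $z_j$ are design points, and the supports lie in $(0,1)$ with gaps of at least $(2t/L)^{1/\beta}$. Then $\theta_\omega\in\Sigma$. We can have $N\ge ct^{-1/\beta}$, so $N\pi(t)\to\infty$.

Let $Y^{j,+}$ and $Y^{j,-}$ be the data on the $j$th support under the two signs. We use Theorem 11 of Strassen (1965): if $P^+(A)\le P^-(A)+1-\pi$ for all increasing $A$, then $P^+$ and $P^-$ have a coupling with $P(Y^+\le Y^-)\ge\pi$. Couple the pairs in this way, independently over $j$ and independently of $\omega$. The set $J=\{j:Y^{j,+}\le Y^{j,-}\}$ then satisfies $|J|\to\infty$ in probability.

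Condition on all the pairs, on the data outside the supports, and on the signs outside $J$. The data, and hence all the $\check\theta(z_j)$, are now nonincreasing in the remaining signs. An error below $t$ requires $\check\theta(z_j)$ to have sign $\omega_j$ for every $j$. This cannot hold for two distinct comparable sign vectors. By Sperner's theorem its conditional probability is at most $2^{-|J|}\binom{|J|}{\lfloor|J|/2\rfloor}$, which tends to $0$.

For a log-concave density, $dQ_i/d\mu_i$ is already nondecreasing. Then (3.2) provides a coupling with $P(Y^{j,+}=Y^{j,-})=\pi(t)$. Let $J$ be the set where equality occurs. The data do not depend on the signs in $J$, so any estimator succeeds with conditional probability at most $2^{-|J|}$. ∎

### 3.2 Bootstrap procedure

For irregular $F$, residuals with errors of order $\delta_n$ can hide the features that determine the exact constant. However, accuracy $o(\delta_n)$ is attainable on a short interval, and by Lemma 1 such an interval supplies enough residuals.

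We describe the estimate on $[1/2,1]$. The left half is treated by reversing the order of the observations. Put $\rho_k=L(k/n)^\beta$.

**Step 1 (initial estimate).** Let $\Gamma=n^{-2}\mathbb Z\cap[-2n,2n]$. A *candidate* is a finite-valued smoother
$$S(y_1,\dots,y_k)=\sup\Big\{t:\sum_{i=1}^k\psi(y_i-t)>z\Big\},\qquad k\le n^{3/4},\quad z\in\Gamma .$$
Here $\psi$ is a nondecreasing right-continuous step function with jumps in $\Gamma$ and values in $\{0\}\cup\{\pm2^{-j}:0\le j\le\log_2n\}$. There are at most $\exp(C\log^2n)$ candidates.

Split the first $2k\lceil\log^{10}n\rceil$ observations into consecutive pairs of blocks of length $k$. A candidate *passes* if its two values in every pair differ by at most $3\rho_k$. Choose a passing candidate $S$ with the smallest $k$, and put
$$\rho=\rho_k,\qquad M=k\lceil\log^2n\rceil,\qquad r=M\lceil\log^4n\rceil,\qquad\alpha=\frac{k}{n\log n}.$$

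**Step 2 (selection).** Split the first $r$ observations after index $n/8$ into blocks of length $k$. Form residuals by subtracting from each observation the value of $S$ on its block. Draw $\epsilon^*_i$, $|i|\le M$, independently. Each equals $-\infty$ or $+\infty$ with probability $1/M$ apiece, and is otherwise a random residual.

Let $b_i=L|i/n|^\beta$. The *bootstrap radius* of a monotone smoother $T:\bar{\mathbb R}^{2M+1}\to\bar{\mathbb R}$ is the least $d\ge0$ such that

$$P^*\{T(\epsilon^*+b)>d\}\le\alpha,\qquad P^*\{T(\epsilon^*-b)<-d\}\le\alpha. \tag{3.5}$$

Choose $\hat T$ whose radius $\hat d$ is within $\rho$ of the infimum over all monotone smoothers. A smoother may ignore arguments, so this choice includes the bandwidth.

The choice can be made measurably. Indeed, if $T$ satisfies (3.5), so does $T_A$ in (2.3), where $A$ is the increasing set generated by the finitely many points $\epsilon^*-b+d\mathbf 1$ with $T(\epsilon^*-b)\ge-d$.

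**Step 3 (estimation and centering).** Starting at $1$, cover $[1/2,1]$ by intervals of length $k/n$, each containing a block of $k$ design points. On an interval whose last index is $j$, let
$$\check\theta=\hat T(Y_{j-M},\dots,Y_{j+M})\qquad\text{if }j+M\le n.$$
On the remaining boundary intervals, let $\check\theta$ be the value of $S$ on the block.

Let $\tilde\theta$ be the blockwise value of $S$, projected onto the interval with endpoints $\check\theta\pm(\hat d+7\rho)$. The estimate is
$$\hat\theta=\check\theta+\operatorname{ave}_i\{Y_i-\tilde\theta(x_i)\},$$
where the average runs over all these blocks. Finally, put
$$\hat w=(1+1/\log n)\max(\hat d+13\rho)+n^{-1/2}\log\log n,$$
with the maximum taken over the two halves. If any step is undefined or infinite, set $\hat\theta=0$ and $\hat w=\infty$.

The procedure uses no knowledge of $F$. For large $n$, Step 1 uses only indices up to $n/8$, Step 2 only indices in $(n/8,n/4]$, and Step 3 only later ones.

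### 3.3 Optimality

We first show that a good smoother exists even with the added mass at infinity.

**Lemma 3.** For every integer $M\ge2m$ there is a monotone smoother $T$ on $\bar{\mathbb R}^{2M+1}$ with the following property. If $\epsilon$ has independent coordinates from $\tilde F$, then each of the events
$$T(\epsilon+b)>(1+\gamma)\delta,\qquad T(\epsilon-b)<-(1+\gamma)\delta$$
has probability at most $e^{-(1+\gamma/2)\ell}$.

**Proof.** Put $\lambda=1+\gamma$, and fix $\kappa>0$ with $\lambda(1-3\kappa)>1+\gamma/2$.

*The exponent.* For $|i|<m$ and $0<s<1$ let
$$Z_i(s)=\int(1+u_i)^s(1-u_i)^{1-s}d\mu_i\in[c_0,1],\qquad\Lambda(s)=-\sum\log Z_i(s).$$
The function $\Lambda$ is concave and nonnegative. Let $s$ maximise it on $[\kappa,1-\kappa]$, with maximum $I$. Since $Z_i(1/2)\le1-v_i/2$, we have $\sum v_i\le2I$.

Let $R$ be the product of the probability measures $Z_i(s)^{-1}(1+u_i)^s(1-u_i)^{1-s}d\mu_i$, and let
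$$W=\sum\log\frac{1+u_i}{1-u_i}.$$
Then $E_RW=-\Lambda'(s)$. Also $\operatorname{Var}_RW\le CI$, because
$$(1+u)^s(1-u)^{1-s}\log^2\frac{1+u}{1-u}\le Cu^2\qquad\text{for }s\in[\kappa,1-\kappa].$$
By (3.2),
$$e^{-\ell}\ge e^{-I}E_R\min\{e^{-sW},e^{(1-s)W}\}.$$

If $s$ is interior, then $\Lambda'(s)=0$. If $s=\kappa$, concavity and nonnegativity give $-I/(1-\kappa)\le\Lambda'(s)\le0$. The other endpoint is symmetric. In each case Chebyshev's inequality yields
$$e^{-\ell}\ge\tfrac12\exp\{-I/(1-\kappa)-C\sqrt I\}.$$
Hence $I\ge(1-2\kappa)\ell$.

*Bounded scores.* Let $\phi_i$ be $\log\{(1+u_i)/(1-u_i)\}$ truncated to $[-B,B]$, where $B\ge\log3$, and put $\phi_i(\pm\infty)=\pm B$. Truncation acts only where $|u_i|\ge1/2$, a set of $\mu_i$-measure at most $4v_i$. So for $X\sim\tilde F$, both $Ee^{s\phi_i(X-g_i)}$ and $Ee^{-(1-s)\phi_i(X+g_i)}$ are at most
$$e^{-a_i}:=Z_i(s)+8e^{-\kappa B}v_i+2e^B/M .$$
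For a sufficiently large fixed $B$, the $a_i$ are bounded and
$$\sum_{|i|<m}a_i\ge I\big(1-16e^{-\kappa B}/c_0\big)-C\ge(1-3\kappa)\ell .$$

*Stretching.* For $\xi\in[0,1]$ and $i\ne0$, put $j(i)=\lceil(|i|+\xi)/\lambda\rceil$, and retain the indices with $j(i)<m$. They satisfy $|i|<2m$ and
$$\lambda\delta-b_i\ge\lambda\big(\delta-L(j(i)/n)^\beta\big)\ge g_{j(i)}.$$
On averaging over uniform $\xi$, each value $j\ge2$ occurs $2\lambda$ times. Since $a_j=a_{-j}$, some $\xi$ gives
$$\sum_ia_{j(i)}\ge\lambda(1-3\kappa)\ell-C\ge(1+\gamma/2)\ell .$$

Take $T=T_A$ with $A=\{y:\sum_i\phi_{j(i)}(y_i)>0\}$. The first event in the lemma implies $\sum\phi_{j(i)}(\epsilon_i-g_{j(i)})>0$. The second implies $\sum\phi_{j(i)}(\epsilon_i+g_{j(i)})\le0$. The exponential Markov inequality bounds both probabilities by $\exp(-\sum a_{j(i)})$. ∎

Next we examine the initial estimate.

**Lemma 4.** Fix a sufficiently large $K$. With probability tending to $1$, uniformly over $\Sigma$, Step 1 selects a candidate with
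$$cm/\log n\le k\le m/K,$$
and there is a number $\tau$ such that, for a new block $\epsilon$ of errors,

$$P\{|S(\epsilon)-\tau|>5\rho\}\le\log^{-7}n. \tag{3.6}$$

**Proof.** By (1.2), a passing candidate satisfies $|S(\epsilon)-S(\epsilon')|\le5\rho_k$ for the error blocks of every pair. A candidate violating this inequality with probability above $\log^{-7}n$ passes with probability at most $\exp(-\log^3n)$. A union bound excludes all such candidates. Fixing a suitable value of $S(\epsilon')$ then gives (3.6).

We next exhibit a passing candidate with $k=\lfloor m/K\rfloor$. By Lemma 2, some $i$ has $v=v_i\ge c\log n/m$. Round $u_i$ toward zero to the values allowed in Step 1, and call the result $\psi$. Then
$$E\psi(\epsilon_1+g_i)-E\psi(\epsilon_1-g_i)=2\int\psi u_i\,d\mu_i\ge v-4/n^2\ge v/2 .$$
The positive and negative parts of $\psi$ are monotone, so $E\psi^2(\epsilon_1+t)\le2v$ for $|t|\le g_i$.

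Since $\rho_k\ge c\delta$, the interval $[-g_i,g_i]$ splits into a bounded number of intervals of length at most $\rho_k/2$. On one of them, say $[t_1,t_2]$, the mean $E\psi(\epsilon_1+t)$ rises by at least $cv$. Bernstein's inequality gives a threshold $z$ such that
$$\sum_{l=1}^k\psi(\epsilon_l+t_1)\le z<\sum_{l=1}^k\psi(\epsilon_l+t_2),$$
except with probability at most $2e^{-ckv}\le n^{-c'}$, for some $c'>0$.

These sums lie on a lattice of mesh at least $1/n$, so we may take $z\in\Gamma$. Replace the argument of $\psi$ by its truncation to $[-2n,2n]$, rounded down to $\Gamma$. This gives a candidate. When the last display holds and all $|\epsilon_l|\le n$, its value lies in $[-t_2-n^{-2},-t_1]$, an interval of length at most $\rho_k$. By (1.2) and a union bound it passes with probability tending to $1$. Thus the selected $k$ is at most $m/K$.

Finally, for large $K$ we have $5\rho<\delta_n/4$. The bump of height $\delta_n/2$ is at least $\delta_n/4$ on $cm/k$ disjoint blocks. By (3.6), a majority vote of the events $\{S>\tau\}$ over these blocks shows that $\pi(\delta_n/2)\le2e^{-cm/k}$. But (3.1) and Lemma 2 give $\pi(\delta_n/2)>1/n$. Hence $m/k\le C\log n$. ∎

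**Theorem 2.** Under A.1 and A.2, for every $\gamma>0$,
$$\inf_{\theta\in\Sigma}P\Big\{\|\hat\theta-\theta\|_\infty\le\hat w\le(1+\gamma)\delta_n+n^{-1/2}\log\log n\Big\}\to1 .$$

**Proof.** We treat the right half. Condition on Step 1 and on the conclusions of Lemma 4. Since $K$ is arbitrary, $\rho/\delta_n\to0$ in probability.

Call a block *regular* if its errors satisfy $|S(\epsilon)-\tau|\le5\rho$. On the interval of a regular block, the observed value of $S$ is within $6\rho$ of $\theta+\tau$. By (3.6), Markov's inequality and Lemma 1, the following hold with probability tending to $1$:

- All $O(\log^6n)$ blocks of Step 2, and all boundary blocks, are regular.
- The fraction of irregular blocks in Step 3 is at most $1/(2\log n)$.
- The conclusion of Lemma 1 holds for the $r$ errors of Step 2.

Each residual is then within $6\rho$ of $\epsilon_i-\tau$. Resampling the true errors with the same indices gives $\epsilon^\dagger\sim\tilde F_r^{2M+1}$ such that, for every monotone smoother,

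$$T(\epsilon^\dagger\pm b)-\tau-6\rho\le T(\epsilon^*\pm b)\le T(\epsilon^\dagger\pm b)-\tau+6\rho. \tag{3.7}$$

*Width.* Lemma 4 and (3.4) give $M\ge2m$ and $\alpha\ge ce^{-\ell}/\log^3n$. So the two probabilities in Lemma 3 are at most $\alpha/15$. By Lemma 1 they are at most $\alpha$ under $\tilde F_r$. By (3.7), the smoother $T+\tau$ has bootstrap radius at most $(1+\gamma)\delta+6\rho$. Hence
$$\hat d\le(1+\gamma)^2\delta_n+7\rho .$$
Since $\gamma$ is arbitrary, the bound on $\hat w$ follows.

*Coverage.* By (3.5) and (3.7), each of the events
$$\hat T(\epsilon+b)>\tau+\hat d+6\rho,\qquad\hat T(\epsilon-b)<\tau-\hat d-6\rho$$
has probability at most $\alpha$ under $\tilde F_r^{2M+1}$. Lemma 1 holds for all monotone sets at once, so it applies although $\hat T$ was selected from the same residuals. The probabilities are thus at most $15\alpha$ under $\tilde F^{2M+1}$. Under $F^{2M+1}$ they are at most $15\alpha(1-2/M)^{-2M-1}\le C\alpha$.

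The errors in Step 3 are independent of $\hat T$, and $|\theta(x_{j+i})-\theta(x_j)|\le b_i$. A union bound over at most $n/k$ windows shows that, except with probability $O(1/\log n)$,
$$|\check\theta-\theta-\tau|\le\hat d+7\rho$$
on all the intervals of Step 3. On the boundary intervals this follows from regularity.

On this event, $|\tilde\theta-\theta-\tau|$ is at most $6\rho$ on regular blocks and at most $2(\hat d+7\rho)$ on the others. Therefore
$$|\hat\theta-\theta|\le\hat d+13\rho+\frac{\hat d+7\rho}{\log n}+|\operatorname{ave}_i\epsilon_i| .$$
The last term is $O_P(n^{-1/2})$. All the bounds are uniform over $\Sigma$. ∎

**Corollary 2.** Suppose that A.1 and A.2 hold and that $F$ has a log-concave density. Then for every $\gamma\in(0,1)$,
$$\sup_{\theta\in\Sigma}P\{\|\hat\theta-\theta\|_\infty>(1+\gamma)\delta_n\}\to0,\qquad
\inf_{\check\theta}\sup_{\theta\in\Sigma}P\{\|\check\theta-\theta\|_\infty\ge(1-\gamma)\delta_n\}\to1,$$
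where the infimum is over all estimators, including those that know $F$. Without log-concavity, the same holds with the infimum over monotone estimators, provided that $F$ has a bounded density or $\beta\le1/2$.

**Proof.** Log-concave densities are bounded. In all these cases Lemma 2 gives $n^{-1/2}\log\log n=o(\delta_n)$. Apply Theorem 2 and Proposition 2. ∎

For normal errors, (3.2) gives $\pi(\delta)=2\Phi(-\|g\|_2/\sigma)$, and we recover Korostelev's constant:
$$\delta_n\sim L^{1/(2\beta+1)}\Big(\frac{(\beta+1)\sigma^2\log n}{2\beta^2n}\Big)^{\beta/(2\beta+1)} .$$
For errors uniform on $[-1,1]$ it gives $\pi(\delta)=\prod(1-g_i)$, and the rate is faster:
$$\delta_n\sim L^{1/(\beta+1)}\Big(\frac{\log n}{2\beta n}\Big)^{\beta/(\beta+1)} .$$
The same estimate attains both.

## 4. CONCLUSION

Resampling is accurate for all monotone smoothers at once when $h\log n\to0$, whatever the error distribution. When $h\log n\to\infty$, no method has this property uniformly over distributions. The bootstrap can therefore be used to design the smoother as well as to tune it. For log-concave errors this gives the exact sup-norm minimax constant, together with a band $\hat\theta\pm\hat w$ whose coverage tends to one uniformly over $\Sigma$. Neither symmetry nor finite Fisher information is needed.

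The exact result is for supremum loss, with known $L$ and known $\beta\le1$. For $p=1,2$ we have proved only the consequence of Corollary 1, which requires a truncated loss and an accurate initial estimate. The procedure of Section 3.2 is a theoretical construction, and its computation and small sample performance have not been studied.
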